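# Random initial points for the modified inexact Levenberg-Marquardt method: a nearly linear threshold for homogeneous additive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inexact Levenberg-Marquardt method (LMM) of Bao, Yu, Wang, Hu and Yao is designed for underdetermined systems and converges quadratically near a solution that satisfies an error bound. We ask how underdetermined a system must be for a random initial point to be good enough. We study systems of $m$ equations that are averages of $N$ independent, identically distributed analytic blocks, normalized by moment conditions with a size parameter $M\ge m$. When the blocks are Haar-random rotations of one fixed block, we prove that $N\ge CM\log^7(2M)$ suffices. With high probability, full steps with inner tolerance $\|f(x_k)\|^2/N$ then satisfy $\|f(x_{k+1})\|\le 2^{-2^k}\|f(x_k)\|$ from the first iteration on, and the iterates converge quadratically to a solution. The threshold is optimal up to the power of the logarithm, whereas a Euclidean ball of attraction can require order $M^2$ blocks. Without the symmetry, and for initial block values of bounded covariance, the worst-case threshold is $M^{3/2}$ up to a logarithm. As an application, for $d\ge2$ the method computes a spherical $t$-design on $\mathbb S^d$ from $O(m\log^8 m)$ independent uniform points, where $m$ is the number of design equations, provided that normal coordinates and a diagonal scaling of the equations are used.

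**Key words.** underdetermined nonlinear least squares, inexact Levenberg-Marquardt method, random initial point, quadratic convergence, spherical designs.

**AMS subject classification.** *65K05, 65H10, 65D32, 60E15*

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be smooth, with $m\ll n$. We seek a zero of $f$ through the nonlinear least squares problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|f(x)\|^2. \tag{1.1}$$

The Levenberg-Marquardt method (LMM) converges quadratically near any solution at which a local error bound holds [12, 20], also with inexact linear solves [10]. Hölder error bounds are treated in [2]. For the underdetermined case, Bao, Yu, Wang, Hu and Yao [4] proposed to solve approximately the small system

$$\left(f'(x_k)f'(x_k)^T+\lambda_k\mathbb I_m\right)s=-f(x_k) \tag{1.2}$$

and to take the step $f'(x_k)^Ts_k$. Their local theorem needs an initial point in a small ball around a solution, and they identify the choice of such a point as a practical obstacle. Their line-search version can start anywhere, but its rate is conditional on an accumulation point being a solution with an error bound. This leaves open when the method finds a solution without prior knowledge of one.

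We ask whether the surplus of unknowns can remove this obstacle. The question is natural for moment equations

$$\frac1N\sum_{j=1}^N\psi(p_j)=\int\psi\,d\sigma\in\mathbb R^m, \tag{1.3}$$

where the number $N$ of unknown nodes is free and the initial nodes can be drawn independently from $\sigma$. In local coordinates around these nodes, (1.3) is an average of $N$ independent blocks. After the normalization of Definition 2.1, the initial residual is of order at most $\sqrt{M/N}$ and the local Lipschitz modulus of $f'$ can be of order $\sqrt M$. Here $M\ge m$ is a size parameter, which is $O(m\log m)$ in our main application. A Kantorovich argument therefore asks for $N\gtrsim M^2$. Example 5.1 shows that no theorem based on a Euclidean ball of attraction can do better on this class.

The method itself needs far fewer unknowns. Our main result, Theorem 4.1, concerns homogeneous systems, whose blocks are Haar-random rotations of a fixed block. If $N\ge C_0M\log^7(2M)$, then with probability at least $1-N^{-\log N}$,

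$$\|f(x_{k+1})\|\le2^{-2^k}\|f(x_k)\|\qquad\text{for all }k\ge0,$$

and every system (1.2) has condition number at most $20$. This holds simultaneously for all $\lambda_k\in[0,\|f(x_k)\|]$ and all inner residuals of norm at most $\|f(x_k)\|^2/N$. Neither an error bound nor the existence of a solution is assumed. Without homogeneity, but with a covariance bound on the initial block values, $N\ge C_0M^{3/2}\log(2M)$ suffices (Theorem 3.1). The exponents $1$ and $3/2$ are both sharp (Examples 5.1 and 5.2).

The main application is the computation of spherical designs [11]. These were treated as underdetermined systems, with a posteriori verification, in [9]. They have been computed by the LMM in [17] and by other methods from random initial points in [18]; see the survey [3]. Small designs are known to exist by degree and fixed point arguments [6, 13, 19, 21], which do not show that an iteration finds one. Theorem 5.1 shows that the LMM does, on every sphere of dimension at least two, from $O(m\log^8m)$ random points and in a suitable scaling. For fixed dimension this is within a polylogarithmic factor of the number needed for any solution to exist. To our knowledge, no such guarantee was known for a Newton-type method.

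The proof shows that no step concentrates on a few nodes, although nothing in the algorithm prevents this. Leave-one-out arguments of this kind were developed for gradient descent in [14], and quadratic convergence of (1.2) with $\lambda_k=0$ was proved for sufficiently wide neural networks in [8]. In our setting the functions $\langle s,\psi\rangle$ can be sharply localized. We give every node a variable weight and control the derivatives of all orders of the iterates with respect to the weights. Symmetry then turns a bound on average over the nodes into a bound at each node. Higher derivatives are used for concentration in [1], and the norm we use is built from that of [5].

Section 2 contains the assumptions and tools. Section 3 states the algorithm and treats general additive systems. Section 4 proves the main theorem, and Section 5 gives the application and the sharpness examples.

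## 2 Notations and preliminary results

The letters $C,c$ denote positive absolute constants that may change from line to line, and $\ell:=\log N$. Let $n=Nd$. We write $x\in\mathbb R^n$ as $x=N^{-1/2}(z_1,\dots,z_N)$ and call the vectors $z_j\in\mathbb R^d$ its blocks. Thus

$$\|x\|^2=\frac1N\sum_j\|z_j\|^2,\qquad |x|_\infty:=\max_j\|z_j\|\le\sqrt N\|x\|.$$

Let $\mathcal H:=\bigoplus_{p\ge1}(\mathbb R^d)^{\otimes p}$ be the Hilbert direct sum, and put $e(z):=(z,z^{\otimes2},\dots)\in\mathcal H$ for $\|z\|<1$. Standard basis vectors are written $\mathbf e_i$.

**Definition 2.1.** *Let $\Psi_1,\dots,\Psi_N:\mathbb R^d\to\mathbb R^m$ be independent, identically distributed real analytic maps with $\Psi_j(z)=a_j+T_je(z)$ for $\|z\|<1$, where $T_j:\mathcal H\to\mathbb R^m$ is bounded and linear. The map*

$$f(x):=\frac1N\sum_{j=1}^N\Psi_j(z_j)$$

*is called an additive system of size $M\ge m$ if $\|a_j\|^2\le M$ and $\operatorname{tr}T_jT_j^*\le2M$ almost surely, and*

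$$\mathbb Ea_j=0,\qquad \mathbb E\,\Psi_j'(0)\Psi_j'(0)^T=\mathbb I_m,\qquad \mathbb E\,T_jT_j^*\preceq2\mathbb I_m. \tag{2.1}$$

*It is called homogeneous if $(\Psi_j,a_j,T_j)=(U_j\Psi,U_ja,U_jT)$, where $(\Psi,a,T)$ is fixed and the $U_j$ are independent and Haar distributed on a compact group $\Gamma\subseteq O(m)$.*

The operator $T_j$ lists the Taylor coefficients of $\Psi_j$. In (1.3), the point $x=0$ corresponds to the random initial nodes. The blocks of $f'(x)^Ts$ are $\Psi_j'(z_j)^Ts$, and

$$A(x):=f'(x)f'(x)^T=\frac1N\sum_j\Psi_j'(z_j)\Psi_j'(z_j)^T.$$

We use two published inequalities. If $\xi_j$ are independent centered vectors in a Hilbert space with $\|\xi_j\|\le b$ and $\sum_j\mathbb E\|\xi_j\|^2\le v$, then by [15],

$$\mathbb P\Big(\Big\|\sum_j\xi_j\Big\|\ge\eta\Big)\le2\exp\Big(-\frac{\eta^2}{2v+2b\eta/3}\Big). \tag{2.2}$$

Next, let $X_j$ be independent matrices with $0\preceq X_j\preceq b\mathbb I_m$, and let $\mu_-,\mu_+$ be the least and greatest eigenvalues of $\sum_j\mathbb EX_j$. By [16, Theorem 1.1], for $0<\eta\le1$ the events

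$$\lambda_{\min}\Big(\sum_jX_j\Big)\le(1-\eta)\mu_-\quad\text{and}\quad\lambda_{\max}\Big(\sum_jX_j\Big)\ge(1+\eta)\mu_+$$

have probabilities at most $me^{-\eta^2\mu_-/(3b)}$ and $me^{-\eta^2\mu_+/(3b)}$, respectively.

**Lemma 2.1.** *For $0<\eta\le\frac12$, the event*

$$\Omega(\eta):=\Big\{\|f(0)\|\le\eta,\ \ \|A(0)-\mathbb I_m\|\le\eta,\ \ \frac1N\sum_jT_jT_j^*\preceq4\mathbb I_m\Big\}$$

*has probability at least $1-5me^{-c\eta^2N/M}$. On this event, for all $s\in\mathbb R^m$ and $u_j\in\mathcal H$,*

$$\frac1N\sum_j\|T_j^*s\|^2\le4\|s\|^2,\qquad\Big\|\frac1N\sum_jT_ju_j\Big\|^2\le\frac4N\sum_j\|u_j\|^2. \tag{2.3}$$

*Proof.* Apply (2.2) to $a_j/N$. Apply the matrix inequalities with $b=2M/N$ to $\Psi_j'(0)\Psi_j'(0)^T/N$ and to $T_jT_j^*/N$, noting that $\mathbb I_m\preceq\mathbb ET_jT_j^*\preceq2\mathbb I_m$. The first inequality in (2.3) restates the third condition of $\Omega(\eta)$, and the second is its adjoint. □

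The next lemma is the standard passage from the Efron-Stein inequality to exponential tails [7, Chapter 3], with an exceptional event added.

**Lemma 2.2.** *Let $Z\in[0,\infty]$ be a function of at most $N$ independent variables, and let $Z_i\in[0,\infty]$ be a function of all but the $i$-th. Let $v>0$. Suppose that $\mathbb P(Z>a)\le\frac12$ and that, outside an event of probability $\pi$, these functions are finite and $\sum_i(Z-Z_i)^2\le v^2$. Then*

$$\mathbb P(Z>a+3qv)\le2^{-q}+4N\pi\qquad\text{for all integers }q\ge0.$$

*Proof.* For $t\ge a$, let $\chi(w):=\min\{1,(w-t)_+/(2v)\}$. The Efron-Stein inequality gives

$$\tfrac12\mathbb P(Z>t+2v)\le\operatorname{Var}\chi(Z)\le\mathbb E\sum_i\big(\chi(Z)-\chi(Z_i)\big)^2.$$

The last sum is always at most $N$. Outside the exceptional event it is at most $\frac14$, and it vanishes there if $Z\le t-v$. Hence

$$\mathbb P(Z>t+2v)\le\tfrac12\mathbb P(Z>t-v)+2N\pi.$$

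Iterate this with $t=a+v,\ a+4v,\dots$ □

Let $V$ be a Hilbert space. For a power series $F(h)=\sum_\alpha F_\alpha h^\alpha$ in $h\in\mathbb R^N$ with coefficients in $V$, put

$$[F]_p^2:=\sum_{|\alpha|=p}\frac{\alpha!}{p!}\|F_\alpha\|^2,\qquad\|F\|_\rho^2:=\sum_{p\ge0}(1+p)^2\rho^{2p}[F]_p^2.$$

The series with $\|F\|_\rho<\infty$ form a Hilbert space $\mathcal A_\rho(V)$. The number $[F]_p$ is the Hilbert-Schmidt norm of the symmetric tensor that represents the part of degree $p$. It is at most the Hilbert-Schmidt norm of any other representing tensor, because symmetrization is an orthogonal projection. In particular, a series in $\mathcal A_\rho(V)$ defines a holomorphic function on the complex ball $\|h\|<\rho$, and $\|F(0)\|\le\|F\|_\rho$. We write $\partial_i:=\partial/\partial h_i$.

**Lemma 2.3.** *Let $FG$ denote the tensor product of two series, or their contraction over a common tensor factor. Then*

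$$\|FG\|_\rho\le3\|F\|_\rho\|G\|_\rho. \tag{2.4}$$

*Moreover, for $G_1,\dots,G_N\in\mathcal A_\rho(V)$,*

$$\Big\|\sum_jh_jG_j\Big\|_\rho\le2\rho\Big(\sum_j\|G_j\|_\rho^2\Big)^{1/2}. \tag{2.5}$$

*Proof.* The Hilbert-Schmidt norm is submultiplicative, so $[FG]_p\le\sum_{q\le p}[F]_q[G]_{p-q}$. Use $1+p\le(1+q)+(1+p-q)$, Young's convolution inequality and the Cauchy-Schwarz inequality. This gives (2.4) with the constant $2(\sum_q(1+q)^{-2})^{1/2}<3$.

If the symmetric tensor $B_j$ represents the degree $p$ part of $G_j$, then $\sum_j\mathbf e_j\otimes B_j$ represents the degree $p+1$ part of $\sum_jh_jG_j$. Its squared norm is $\sum_j[G_j]_p^2$, which gives (2.5). □

For $F\in\mathcal A_\rho(V)$ with $\rho>1$, let $F^{(i)}$ be the series in the remaining variables obtained by setting $h_i=-1$. In Section 4 this operation deletes the $i$-th block.

**Lemma 2.4.** *Let $N\ge3$, $K\ge1$ and $9K\ell\le R\le N$. Let $\rho\le2R$ and $R\le\rho'\le(1-\frac1{2K})\rho$. If*

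$$\|F\|_{\rho'}\le B,\qquad\|F\|_\rho\le NB,\qquad\max_i\|\partial_iF\|_{\rho'}\le B/R^2,$$

*then*

$$\Big(\sum_i\big(\|F\|_{\rho'}^2-\|F^{(i)}\|_{\rho'}^2\big)^2\Big)^{1/2}\le C\,\frac{K\ell}{R}\,B^2.$$

*Proof.* Put $b_p:=(1+p)(\rho')^p[F]_p$ and $J:=\lceil8K\ell\rceil\le R$. Then $\sum_pb_p^2\le B^2$ and $b_p\le NBe^{-p/(2K)}$. The second bound yields

$$\sum_{p>J}b_pe^{p/R}\le\frac{4KB}{N}\le\frac{JB}R,\qquad\sum_{p>J}pb_p^2\le B^2. \tag{2.6}$$

Let $F^{[i]}$ be obtained by setting $h_i=0$, and let $D_i:=\|F-F^{[i]}\|_{\rho'}$. Distinct monomials are orthogonal, so $\|F\|_{\rho'}^2=\|F^{[i]}\|_{\rho'}^2+D_i^2$. Comparing coefficients gives $D_i\le2\rho'\|\partial_iF\|_{\rho'}\le4B/R$. A monomial of degree $p$ involves at most $p$ variables, so $\sum_iD_i^2\le\sum_ppb_p^2\le(J+1)B^2$. Therefore

$$\sum_iD_i^4\le16(J+1)B^4/R^2.$$

Next let $D_i':=\|F^{(i)}-F^{[i]}\|_{\rho'}$. We have

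$$F^{(i)}-F^{[i]}=\sum_{q\ge1}\frac{(-1)^q}{q!}(\partial_i^qF)^{[i]}.$$

On the symmetric tensor of degree $p$, the operator $\partial_i^q/q!$ inserts $\mathbf e_i$ in $q$ slots and multiplies by $\binom pq$. Hence $\sum_i[\partial_i^qF/q!]_{p-q}^2\le\binom pq^2[F]_p^2$. By Minkowski's inequality and (2.6),

$$\Big(\sum_i(D_i')^2\Big)^{1/2}\le\sum_{q\ge1}R^{-q}\Big(\sum_p\binom pq^2b_p^2\Big)^{1/2}\le(e^{J/R}-1)B+\sum_{p>J}b_pe^{p/R}\le\frac{3JB}R.$$

The claim follows from $\big|\|F\|_{\rho'}^2-\|F^{(i)}\|_{\rho'}^2\big|\le D_i^2+D_i'(2B+D_i')$. □

## 3 The modified inexact LMM and its convergence for additive systems

We analyze the following iteration. With $\lambda_k=\|f(x_k)\|$ it is [4, Algorithm 3.1] for the parameters $\delta=1$, $\nu=2$ and $\theta_k=1/N$.

**Algorithm 3.1**

**Step 0** Set $x_0:=0$ and $k:=0$.

**Step 1** Stop if $f(x_k)=0$.

**Step 2** Choose $\lambda_k\in[0,\|f(x_k)\|]$, and find $s_k$ for which $r_k:=(A(x_k)+\lambda_k\mathbb I_m)s_k+f(x_k)$ satisfies $\|r_k\|\le\|f(x_k)\|^2/N$.

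**Step 3** Set $x_{k+1}:=x_k+f'(x_k)^Ts_k$, increase $k$ by one and return to Step 1.

A *run* is any sequence so generated, continued as a constant if the algorithm stops. The choices in Step 2 may depend on $f$ in any way.

**Definition 3.1.** *A run is called fast if $\|f(x_0)\|\le\frac12$, if for all $k\ge0$*

$$\|f(x_{k+1})\|\le2^{-2^k}\|f(x_k)\|, \tag{3.1}$$

$$\tfrac14\mathbb I_m\preceq A(x_k)\preceq5\mathbb I_m,\qquad|x_k|_\infty\le1, \tag{3.2}$$

*and if $\{x_k\}$ converges to a zero $x^*$ of $f$ with $\|x_{k+1}-x^*\|\le C\sqrt M\|x_k-x^*\|^2$ for all $k$.*

From now on $\tau>0$ is a sufficiently small absolute constant. Apart from the threshold constant $C_0$, no constant depends on $\tau$. Put $D:=\{x:|x|_\infty\le2\tau\}$.

**Lemma 3.1.** *Assume $\Omega(\frac12)$. For $x,x'\in D$, $y\in\mathbb R^n$ and $s\in\mathbb R^m$, we have $\frac14\mathbb I_m\preceq A(x)\preceq5\mathbb I_m$ and*

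$$\begin{aligned}\|(f'(x)-f'(x'))y\|&\le C\|x-x'\|\,|y|_\infty,\\ \|(f'(x)-f'(x'))^Ts\|&\le C\|x-x'\|\max_j\|T_j^*s\|.\end{aligned} \tag{3.3}$$

*If $x_k\in D$ and $\|f(x_k)\|\le1$, then*

$$\|x_{k+1}-x_k\|\le C\|f(x_k)\|,\qquad|x_{k+1}-x_k|_\infty\le C\sqrt M\|f(x_k)\|. \tag{3.4}$$

*If also $x_{k+1}\in D$, and $y_j$ are the blocks of $x_{k+1}-x_k$, then*

$$\begin{aligned}\|f(x_{k+1})\|&\le C\|f(x_k)\|^2+C\Big(\frac1N\sum_j\|y_j\|^4\Big)^{1/2}\\&\le C\big(\|f(x_k)\|+|x_{k+1}-x_k|_\infty\big)\|f(x_k)\|.\end{aligned} \tag{3.5}$$

*Proof.* On the ball $\|z\|\le\frac12$, the derivative $e'$ is bounded and Lipschitz continuous with absolute constants, and $\Psi_j'(z)=T_je'(z)$. This gives the second inequality in (3.3). By (2.3), it also gives

$$\|(f'(x)-f'(x'))y\|\le C\Big(\frac1N\sum_j\|z_j-z_j'\|^2\|y_j\|^2\Big)^{1/2}. \tag{3.6}$$

The first inequality in (3.3) follows. So does $\|f'(x)-f'(0)\|\le C\tau$, which yields the bounds on $A(x)$.

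These bounds imply $\|s_k\|\le8\|f(x_k)\|$, and (3.4) follows because $\|T_j\|^2\le2M$. Finally,

$$f(x_k)+f'(x_k)(x_{k+1}-x_k)=r_k-\lambda_ks_k,$$

and integrating (3.6) along the step gives (3.5). □

**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. Assume $\Omega(\frac12)$. Suppose that a run satisfies $x_0,\dots,x_K\in D$, that (3.1) holds for $k<K$, and that*

$$|x_K|_\infty\le\tfrac32\tau,\qquad C_1\sqrt M\|f(x_K)\|\le\min\{\tau/4,\,2^{-2^K}\}.$$

*Then the run is fast.*

*Proof.* Let $b_k:=C_1\sqrt M\|f(x_k)\|$. For large $C_1$, (3.4) and (3.5) give

$$|x_{k+1}-x_k|_\infty\le b_k,\qquad\|f(x_{k+1})\|\le b_k\|f(x_k)\|$$

whenever they apply. By induction on $k\ge K$, we obtain $b_k\le b_K^{2^{k-K}}$ and $|x_{k+1}|_\infty\le\frac32\tau+2b_K\le2\tau$. Thus (3.1) and (3.2) hold for all $k$.

By (3.1) and (3.4), the run converges to a zero $x^*\in D$, and $\|x_k-x^*\|\le C\|f(x_k)\|$. Since $D$ is convex and $\|f'\|\le3$ on $D$, also $\|f(x_k)\|\le3\|x_k-x^*\|$. Together with $\|f(x_{k+1})\|\le b_k\|f(x_k)\|$, this proves the quadratic estimate. □

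Without symmetry, we control the first step directly and then apply Lemma 3.2.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds. Let $f$ be an additive system of size $M$ with $\mathbb Ea_ja_j^T\preceq\mathbb I_m$. If $N\ge C_0M^{3/2}\log(2M)$, then with probability at least $1-1/N$ every run of Algorithm 3.1 is fast.*

*Proof.* Put $\eta:=C\sqrt{M\ell/N}$ with $C$ large. Both $\eta$ and $\sqrt M\eta^2$ are as small as we wish when $C_0$ is large.

Given $T_l$, the vectors $T_l^*a_j/N$ with $j\ne l$ satisfy the assumptions of (2.2) with $b=v=2M/N$. The term $j=l$ has norm at most $2M/N\le\eta$. By a union bound and Lemma 2.1, with probability at least $1-1/N$ the event $\Omega(\eta)$ holds and $\max_l\|T_l^*f(0)\|\le2\eta$.

On this event, $s_0=-f(0)+s'$ with $\|s'\|\le C\eta^2$. Hence $x_1=y'+y''$, where

$$|y'|_\infty\le2\eta,\qquad\|y''\|\le C\eta^2,\qquad|y''|_\infty\le C\sqrt M\eta^2.$$

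So $|x_1|_\infty\le\tau$. The second bound in (3.5) gives (3.1) for $k=0$, and the first gives $\|f(x_1)\|\le C\eta^2$. Lemma 3.2 applies with $K=1$. □

## 4 Convergence analysis for homogeneous systems

In this section $f$ is homogeneous and $N\ge C_0M\log^7(2M)$. For large $C_0$, this implies $N\ge3$ and $N\ge\tau^{-8}M\ell^7$. Set

$$R:=\ell^{7/2}/\tau,\qquad\epsilon_k:=\tau^{2^k+1},$$

and let $K$ be the least integer with $\epsilon_K\le N^{-3/4}$. Then $K\ge1$ and

$$R\sqrt{M/N}\le\tau^3,\qquad\epsilon_k^2=\tau\epsilon_{k+1},\qquad2^K\le\frac{2\ell}{\log(1/\tau)}. \tag{4.1}$$

We use the decreasing radii $\rho_k:=(2-k/K)R$ for $0\le k\le K$.

Let $\Lambda$ be the set of sequences $\mu=(\mu_0,\dots,\mu_{K-1})$ of positive integer multiples of $1/N$ with $\mu_k\le3\epsilon_k$. It has at most $N^K$ elements. Fix $\mu\in\Lambda$ until Theorem 4.1. Give the $j$-th block the weight $1+h_j$, and run the exact iteration with parameters $\mu_k$ from $z^0=0$:

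$$\begin{gathered}F^k:=\frac1N\sum_j(1+h_j)\Psi_j(z_j^k),\qquad A^k:=\frac1N\sum_j(1+h_j)\Psi_j'(z_j^k)\Psi_j'(z_j^k)^T,\\ s^k:=-(A^k+\mu_k\mathbb I_m)^{-1}F^k,\qquad y_j^k:=\Psi_j'(z_j^k)^Ts^k,\qquad z^{k+1}:=z^k+y^k.\end{gathered} \tag{4.2}$$

Since $\mu_k>0$, these are real analytic functions of $h$ on a neighborhood of $[-1,\infty)^N$, for every sample. We identify them with their Taylor series at $h=0$.

For a family $u=(u_j)_{j\le N}$ of series, define

$$\|u\|_{2,\rho}:=\Big(\frac1N\sum_j\|u_j\|_\rho^2\Big)^{1/2},\qquad\|u\|_{\infty,\rho}:=\max_j\|u_j\|_\rho,$$

$$\mathcal N_\rho(u):=\|u\|_{\infty,\rho}+R\sqrt N\max_i\|\partial_iu\|_{2,\rho}.$$

A single series is regarded as a constant family, and operations on families act separately on each index $j$. Finally, put

$$\mathcal Ts:=(T_j^*s)_j,\qquad\mathcal S_0u:=\frac1N\sum_jT_ju_j,\qquad\mathcal Su:=\frac1N\sum_j(1+h_j)T_ju_j,$$

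$$E(z):=e'(z)e'(z)^*,\qquad Q(z,y):=e(z+y)-e(z)-e'(z)y.$$

**Lemma 4.1.** *Assume $\Omega(\frac12)$ and let $\rho\le2R$. For $s\in\mathcal A_\rho(\mathbb R^m)$ and $\mathcal H$-valued families $u$,*

$$\begin{gathered}\|\mathcal Ts\|_{2,\rho}\le2\|s\|_\rho,\qquad\|\mathcal S_0u\|_\rho\le2\|u\|_{2,\rho},\\ \|(\mathcal S-\mathcal S_0)u\|_\rho\le C\tau\|u\|_{2,\rho},\qquad\mathcal N_\rho(\mathcal Su)\le C\mathcal N_\rho(u).\end{gathered} \tag{4.3}$$

*If $z,y$ are $\mathbb R^d$-valued families with $\mathcal N_\rho(z),\mathcal N_\rho(y)\le\tau$, then*

$$\begin{gathered}\|(E(z)-E(0))u\|_{2,\rho}\le C\tau\|u\|_{2,\rho},\qquad\|E(z)u\|_{\infty,\rho}\le C\|u\|_{\infty,\rho},\\ \|(\partial_iE(z))u\|_{2,\rho}\le C\|\partial_iz\|_{2,\rho}\|u\|_{\infty,\rho},\end{gathered} \tag{4.4}$$

$$\mathcal N_\rho(e'(z)^*u)\le C\mathcal N_\rho(u),\qquad\mathcal N_\rho(Q(z,y))\le C\mathcal N_\rho(y)^2. \tag{4.5}$$

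*Proof.* The first two bounds in (4.3) are (2.3) applied to each coefficient. By (2.5), the norm of $\mathcal S-\mathcal S_0$ is at most $2\rho\sqrt{2M/N}\le C\tau^3$. The fourth bound follows from $\partial_i(\mathcal Su)=\mathcal S\partial_iu+T_iu_i/N$ and (4.1).

By (2.4) and the product rule, tensor products and contractions of families satisfy

$$\|uw\|_{2,\rho}\le3\|u\|_{\infty,\rho}\|w\|_{2,\rho},\qquad\|uw\|_{\infty,\rho}\le3\|u\|_{\infty,\rho}\|w\|_{\infty,\rho},$$

$$\mathcal N_\rho(uw)\le3\mathcal N_\rho(u)\mathcal N_\rho(w).$$

The $p$-th component of $e'(z)w$ is a sum of $p$ tensor products of $w$ with $p-1$ copies of $z$. The corresponding part of $e'(z)^*u$ is a sum of $p$ contractions of the $p$-th component of $u$ with $p-1$ copies of $z$. In each of the three norms, $e'(z)-e'(0)$ and its adjoint therefore have norm at most $\sum_{p\ge2}p(3\tau)^{p-1}\le C\tau$. The operator $e'(0)$ and its adjoint have norm one. This proves the first two bounds in (4.4) and the first in (4.5).

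Applying $\partial_i$ to $e'(z)$ gives $p(p-1)$ terms in the $p$-th component, each with one factor $\partial_iz$ and $p-2$ factors $z$. Summing over $p$ gives the third bound in (4.4). Finally, the $p$-th component of $Q(z,y)$ consists of the tensor products with at least two factors $y$. Its $\mathcal N_\rho$-norm is at most $3^{p-1}\binom p2(2\tau)^{p-2}\mathcal N_\rho(y)^2$, which is summable. □

Define the events $\Omega_0:=\Omega(\tau^3)$ and

$$\Omega_{k+1}:=\Omega_k\cap\big\{\|\mathcal Ts^k\|_{\infty,\rho_{k+1}}\le32\epsilon_k\big\},\qquad0\le k<K.$$

**Lemma 4.2.** *For $k\le K$, on $\Omega_k$ we have*

$$\mathcal N_{\rho_k}(F^k)\le\epsilon_k,\qquad\mathcal N_{\rho_k}(z^k)\le\tau. \tag{4.6}$$

*For $k<K$, on $\Omega_k$ we also have*

$$\|s^k\|_{\rho_k}\le4\epsilon_k,\qquad R\sqrt N\max_i\|\partial_is^k\|_{\rho_{k+1}}\le C\big(\epsilon_k+\|\mathcal Ts^k\|_{\infty,\rho_{k+1}}\big), \tag{4.7}$$

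*and on $\Omega_{k+1}$ we have $\mathcal N_{\rho_{k+1}}(y^k)\le C\epsilon_k$.*

*Proof.* Since $F^0=f(0)+N^{-1}\sum_jh_ja_j$, (2.5) and (4.1) give $\mathcal N_{\rho_0}(F^0)\le6\tau^3\le\epsilon_0$. So (4.6) holds for $k=0$.

Suppose that (4.6) holds for some $k<K$. Then $A^k=\mathcal SE(z^k)\mathcal T$, while $A(0)=\mathcal S_0E(0)\mathcal T$. By Lemma 4.1, their difference has norm at most $C\tau\le\frac14$ on $\mathcal A_\rho(\mathbb R^m)$ for each $\rho\le\rho_k$. As $A(0)\succeq\frac12\mathbb I_m$, a Neumann series shows that $A^k+\mu_k\mathbb I_m$ has an inverse of norm at most $4$ on that space. This proves the first bound in (4.7).

Write $u:=\mathcal Ts^k$. Differentiating the equation for $s^k$ gives

$$(A^k+\mu_k\mathbb I_m)\partial_is^k=-\partial_iF^k-\frac1NT_iE(z_i^k)u_i-\mathcal S\big((\partial_iE(z^k))u\big).$$

The second bound in (4.7) now follows from (4.1), (4.3), (4.4) and (4.6).

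On $\Omega_{k+1}$, (4.7) and (4.3) give $\mathcal N_{\rho_{k+1}}(s^k)+\mathcal N_{\rho_{k+1}}(u)\le C\epsilon_k$. Since $y^k=e'(z^k)^*u$, (4.5) gives $\mathcal N_{\rho_{k+1}}(y^k)\le C\epsilon_k$, with $C$ independent of $k$. Hence

$$\mathcal N_{\rho_{k+1}}(z^{k+1})\le C\sum_{q\le k}\epsilon_q\le2C\tau^2\le\tau.$$

Moreover,

$$F^{k+1}=F^k+A^ks^k+\mathcal SQ(z^k,y^k)=-\mu_ks^k+\mathcal SQ(z^k,y^k).$$

Thus $\mathcal N_{\rho_{k+1}}(F^{k+1})\le C\epsilon_k^2\le\epsilon_{k+1}$, which completes the induction. □

The next lemma is the only place where homogeneity is used.

**Lemma 4.3.** *We have $\mathbb P(\Omega_K^c)\le N^{-K}e^{-\ell^2}$.*

*Proof.* Fix $k<K$ and put

$$Z_l:=\|T_l^*s^k\|_{\rho_{k+1}}^2,\qquad\mathcal E(B):=\Omega_k\cap\{\max_lZ_l\le B^2\},\qquad\pi(B):=\mathbb P(\mathcal E(B)^c).$$

On $\Omega_k$, (4.7) and (4.3) give

$$\|T_l^*s^k\|_{\rho_k}\le4\sqrt{2M}\,\epsilon_k\le N\epsilon_k,\qquad\frac1N\sum_lZ_l\le64\epsilon_k^2. \tag{4.8}$$

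Thus $\pi(B)=\mathbb P(\Omega_k^c)$ for $B\ge N\epsilon_k$, whereas $\pi(32\epsilon_k)=\mathbb P(\Omega_{k+1}^c)$. We claim that, with $q:=\lfloor cR/(K\ell)\rfloor$,

$$\pi(B/2)\le5N^2\pi(B)+N2^{-q}\qquad\text{for all }B\ge64\epsilon_k. \tag{4.9}$$

We may assume $\pi(B)\le\frac14$. Fix $l$. We shall apply Lemma 2.2 to $Z_l$, conditionally on $U_l$.

*Typical size.* Permuting the blocks permutes the variables $Z_l$ and preserves $\Omega_k$. Hence (4.8) gives $\mathbb E[Z_l\mathbf 1_{\Omega_k}]\le64\epsilon_k^2\le B^2/64$. By Markov's inequality,

$$\mathbb P(Z_l>B^2/16)\le\tfrac14+\pi(B)\le\tfrac12.$$

*Deleting a block.* For $i\ne l$, restrict the function $T_l^*s^k$ to $h_i=-1$. Let $Z_{l,i}\in[0,\infty]$ be the squared $\rho_{k+1}$-norm of its Taylor series at zero in the remaining variables. The $i$-th block then has weight zero in (4.2), so $Z_{l,i}$ does not depend on $U_i$.

On $\mathcal E(B)$, the series $F:=T_l^*s^k$ converges in a ball of radius $\rho_k>1$. By analytic continuation along the segment from $0$ to $-\mathbf e_i$, its sum agrees near $-\mathbf e_i$ with the function defined by (4.2). Therefore $Z_{l,i}=\|F^{(i)}\|_{\rho_{k+1}}^2$. On the same event, $\|F\|_{\rho_{k+1}}\le B$ and $\|F\|_{\rho_k}\le NB$, and (4.7) gives

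$$R^2\|\partial_iF\|_{\rho_{k+1}}\le CR\sqrt{M/N}\,B\le B.$$

By Lemma 2.4, $\sum_{i\ne l}(Z_l-Z_{l,i})^2\le v^2$ on $\mathcal E(B)$, where $v:=CK\ell B^2/R$.

*Conditioning.* Replacing every $U_j$ by $VU_j$, with $V\in\Gamma$, replaces each dual iterate in (4.2) by its image under $V$. It leaves $Z_l$ and $\mathcal E(B)$ unchanged. By the invariance of Haar measure, the probabilities of $\{Z_l>B^2/16\}$ and $\mathcal E(B)^c$ are therefore unchanged by conditioning on $U_l$.

For small $c$ we have $qv\le B^2/16$. Lemma 2.2, applied to the variables $U_i$ with $i\ne l$, gives

$$\mathbb P(Z_l>B^2/4)\le2^{-q}+4N\pi(B).$$

A union bound over $l$ proves (4.9).

Applying (4.9) $\lceil\log_2N\rceil$ times yields $\mathbb P(\Omega_{k+1}^c)\le e^{C\ell^2}(\mathbb P(\Omega_k^c)+2^{-q})$. Hence

$$\mathbb P(\Omega_K^c)\le e^{CK\ell^2}\big(\mathbb P(\Omega_0^c)+2^{-q}\big).$$

By (4.1), $K^2\le C\sqrt\ell$, so $q\ge cK\ell^2/\tau$. By Lemma 2.1, $\mathbb P(\Omega_0^c)\le5Ne^{-c\ell^7/\tau^2}$. Thus $\mathbb P(\Omega_K^c)\le\exp((C-c/\tau)K\ell^2)$, which proves the lemma for small $\tau$. □

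We can now prove the main theorem.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that the following holds. Let $f$ be a homogeneous additive system of size $M$, with*

$$N\ge C_0M\log^7(2M).$$

*Then, with probability at least $1-N^{-\log N}$, every run of Algorithm 3.1 is fast. In particular, every run satisfies $\|f(x_k)\|\le2^{-2^k}$ for all $k\ge0$ and converges quadratically to a zero of $f$.*

*Proof.* By Lemma 4.3, with the stated probability the event $\Omega_K$ holds for every $\mu\in\Lambda$. We work on this intersection.

For $\mu\in\Lambda$, let $\bar x_k$ be the point with blocks $z_j^k(0)$, and let $\bar s_k:=s^k(0)$. Lemma 4.2 gives $|\bar x_k|_\infty\le\tau$ and $\|f(\bar x_k)\|\le\epsilon_k$ for $k\le K$. For $k<K$, it also gives

$$\|\bar s_k\|+\max_j\|T_j^*\bar s_k\|+|\bar x_{k+1}-\bar x_k|_\infty\le C\epsilon_k. \tag{4.10}$$

Note that $\bar x_k$ depends only on $\mu_0,\dots,\mu_{k-1}$.

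Consider any run. We choose the $\mu_k$ successively and show that, for an absolute constant $C_2$,

$$\Delta_k:=\|x_k-\bar x_k\|+1/N\le C_2^k/N\le N^{-7/8},\qquad0\le k\le K. \tag{4.11}$$

The last inequality follows from $K\le2^K$ and (4.1) when $\tau$ is small. The case $k=0$ is clear. Whenever (4.11) holds,

$$|x_k-\bar x_k|_\infty\le N^{-3/8}\le\tau/2,\qquad\|f(x_k)\|\le\epsilon_k+N^{-3/4}. \tag{4.12}$$

In particular, $x_k\in D$.

Suppose that (4.11) holds for some $k<K$. Let $\mu_k$ be the least positive multiple of $1/N$ that is at least $\lambda_k$. Since $\epsilon_k>N^{-3/4}$, (4.12) shows that $\mu_k\le3\epsilon_k$, as required. With $J:=f'(x_k)$ and $\bar J:=f'(\bar x_k)$, we have

$$\begin{aligned}(JJ^T+\lambda_k\mathbb I_m)(s_k-\bar s_k)={}&r_k-\big(f(x_k)-f(\bar x_k)\big)-(\lambda_k-\mu_k)\bar s_k\\&-J(J-\bar J)^T\bar s_k-(J-\bar J)(\bar x_{k+1}-\bar x_k).\end{aligned}$$

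By Lemma 3.1 and (4.10), each term on the right has norm at most $C\Delta_k$. Hence $\|s_k-\bar s_k\|\le C\Delta_k$. The identity

$$x_{k+1}-\bar x_{k+1}=x_k-\bar x_k+J^T(s_k-\bar s_k)+(J-\bar J)^T\bar s_k$$

then gives $\Delta_{k+1}\le C_2\Delta_k$. This proves (4.11).

For $k<K$, (3.5), (4.10) and (4.12) yield

$$\|f(x_{k+1})\|\le C(\epsilon_k+N^{-3/8})\|f(x_k)\|\le C\sqrt{\epsilon_k}\,\|f(x_k)\|\le2^{-2^k}\|f(x_k)\|.$$

At $k=K$, (4.12) and (4.1) give $|x_K|_\infty\le\frac32\tau$ and

$$C_1\sqrt M\|f(x_K)\|\le2C_1\sqrt M\,N^{-3/4}\le N^{-1/4}\le\min\{\tau/4,\,2^{-2^K}\}.$$

Lemma 3.2 completes the proof. □

**Corollary 4.1.** *Assume the hypotheses of Theorem 4.1, and let $0<\varepsilon<\frac14$. With probability at least $1-N^{-\log N}$, the following hold.*

(a) *Algorithm 3.1 reaches $\|f(x_k)\|\le\varepsilon$ within $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations. Each of these iterations needs $O(\log(N/\varepsilon))$ conjugate gradient steps.*

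(b) *The globalized method [4, Algorithm 4.1], started at $x_0=0$ with $\delta=1$, $\nu=2$, $\theta_k\le1/N$ and $\gamma\in[\frac12,1)$, never calls its line search.*

*Proof.* By (3.2), the matrices in (1.2) have condition number at most $20$. While $\|f(x_k)\|>\varepsilon$, the relative inner tolerance exceeds $\varepsilon/N$. The standard conjugate gradient estimate gives (a). The method in (b) accepts the full step whenever it reduces $\|f\|$ by the factor $\gamma$, and (3.1) guarantees this. □

## 5 Applications and examples

Let $G$ be a compact connected Lie group with a bi-invariant metric, and let $H$ be a closed subgroup. Give $X=G/H$ the quotient metric and its invariant probability measure, and let $d:=\dim X$. Let $W$ be a $G$-invariant space of smooth real functions of mean zero, with $\dim W=m\ge1$. Points $p_1,\dots,p_N\in X$, not necessarily distinct, form a *design* for $W$ if $\sum_jP(p_j)=0$ for all $P\in W$.

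The Laplacian acts as the Casimir operator and therefore preserves $W$. Choose an orthonormal basis $Y_1,\dots,Y_m$ of $W$ with $-\Delta Y_i=\omega_iY_i$ and $0<\omega_1\le\dots\le\omega_m$. Put

$$M:=\sum_{i=1}^m\frac{\omega_m}{\omega_i}.$$

Rescale the metric so that $\omega_m=1$, and let $\psi:=(Y_i/\sqrt{\omega_i})_{i\le m}$. In normal coordinates around initial points $p_j$, the design equations are

$$f(x):=\frac1N\sum_j\psi(\exp_{p_j}z_j)=0. \tag{5.1}$$

**Theorem 5.1.** *Let $p_1,\dots,p_N$ be independent and uniform on $X$, with $N\ge C_0M\log^7(2M)$. With probability at least $1-N^{-\log N}$, every run of Algorithm 3.1 on (5.1) is fast, and the nodes converge to a design for $W$.*

*In particular, let $X=\mathbb S^d$ with $d\ge2$, and let $W$ be spanned by the spherical harmonics of degrees $1,\dots,t$. Then the conclusion holds whenever $N\ge C_0'm\log^8m$, where $C_0'$ is independent of $d$ and $t$.*

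*Proof.* Write $p_j=g_jH$ with $g_j$ independent and Haar distributed, and lift functions to $G$. Identify $\mathbb R^d$ with the orthogonal complement of the Lie algebra of $H$. Then $z\mapsto g_j\exp(z)H$ gives normal coordinates at $p_j$. The motion of the nodes does not depend on the choice of orthonormal tangent bases.

There is an orthogonal representation $U$ of $G$, commuting with $\operatorname{diag}(\omega_i)$, such that $\psi(gg')=U(g)\psi(g')$. Hence $\Psi_j=U(g_j)\Psi$, where $\Psi(z):=\psi(\exp z)$ is entire. We have $\mathbb Ea_j=0$. Since $\|\psi\|$ is constant, $\|a_j\|^2=\sum_i\omega_i^{-1}=M\ge m$.

Let $D_b$ be the left-invariant vector fields of an orthonormal basis of the Lie algebra whose first $d$ elements are the basis of $\mathbb R^d$. By Taylor's formula, $\Psi(z)=\Psi(0)+Te(z)$, where $T$ maps $\mathbf e_{b_1}\otimes\dots\otimes\mathbf e_{b_p}$ to $D_{b_1}\cdots D_{b_p}\psi(1)/p!$.

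Fix $s\in\mathbb R^m$ and put $P:=\langle s,\psi\rangle$. The operators $D_b$ are skew-adjoint and commute with $\Delta=\sum_bD_b^2$. Therefore

$$\sum_{b_1,\dots,b_p\le d}\|D_{b_1}\cdots D_{b_p}P\|_{L^2}^2\le\langle P,(-\Delta)^pP\rangle=\sum_i\omega_i^{p-1}s_i^2\le\|s\|^2.$$

For $p=1$ equality holds throughout, because $D_bP=0$ for $b>d$. By left invariance,

$$\mathbb E\|\Psi_j'(0)^Ts\|^2=\|s\|^2,\qquad\mathbb E\|T_j^*s\|^2\le\sum_{p\ge1}(p!)^{-2}\|s\|^2\le2\|s\|^2.$$

This is (2.1). The trace of $T_jT_j^*$ is deterministic, so it is at most $2m$. Theorem 4.1 applies.

On $\mathbb S^d$, before rescaling, the harmonics of degree $k$ have eigenvalue $k(k+d-1)$ and multiplicity $(k+d-1)c_k$, where

$$c_k:=\frac{2k+d-1}{(d-1)(k+d-1)}\binom{k+d-2}{k}$$

is nondecreasing in $k$. Chebyshev's sum inequality gives

$$M=t(t+d-1)\sum_{k=1}^t\frac{c_k}k\le(1+\log t)(t+d-1)\sum_{k=1}^tc_k,\qquad m\ge\frac{t+d-1}2\sum_{k=1}^tc_k.$$

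Thus $M\le2m(1+\log t)$. Since $t\le m$ and $m\ge3$, the last assertion follows. □

**Remark 5.1.** A spherical $t$-design has at least $\binom{d+\lfloor t/2\rfloor}{d}$ points [11], which is of order $m$ for fixed $d$. So the number of points in Theorem 5.1 is optimal up to the logarithmic factor in each fixed dimension. More generally, fix $X$ with $d\ge2$ and let $W$ be spanned by all nonconstant eigenfunctions up to a given eigenvalue. Weyl's law then gives $M\le C_Xm\log(2m)$.

In the two examples below, $d=1$. The indices $i_j\in\{1,\dots,m\}$ and the signs $\sigma_j$ are independent and uniform, and $N_i:=\#\{j:i_j=i\}$.

**Example 5.1** (limits of local theory). Let

$$\Psi_j(z):=\sigma_j\sqrt m\,(1+\sin z)\,\mathbf e_{i_j}.$$

This is a homogeneous system of size $M=m$ for the group of signed permutations. If $N\le\frac12m\log m$, then with probability tending to one as $m\to\infty$ some $N_i$ vanishes, and (3.2) fails. Thus only the power of the logarithm in the threshold of Theorem 4.1 can be improved.

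Now let $C_0m\log^7(2m)\le N\le m^2/160$. The variable $\|f(0)\|^2$ has mean $m/N$ and variance at most $2m/N^2$. With probability at least $1-5/m$, therefore, $\Omega(\frac12)$ holds and $\|f(0)\|\ge\frac12\sqrt{m/N}$. On this event $\|f'\|\le2$ everywhere, so each solution $x^*$ satisfies

$$\|x^*-x_0\|\ge\tfrac14\sqrt{m/N}>\pi/\sqrt m.$$

Choose $i$ with $1\le N_i\le N/m$. Move each block of $x^*$ with $i_j=i$ by at most $\pi$ so that $\sin z_j=\kappa\sigma_j$, where $\kappa=\pm1$ is common to these blocks. The $i$-th row of $f'$ then vanishes and the other equations remain satisfied. For at least one choice of $\kappa$, the $i$-th equation fails. We obtain a stationary point of $\phi$ that is not a solution and lies within $\pi/\sqrt m$ of $x^*$. The exact LMM does not move from that point. Hence no ball of attraction centered at a solution contains $x_0$, although Theorem 4.1 applies.

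**Example 5.2** (homogeneity cannot be dropped). Let

$$\Psi_j(z):=\sqrt m\,(\sigma_j+\sin z)\,\mathbf e_{i_j}+\tfrac12(\sin z)^2\,\mathbf e_1.$$

The squared Taylor coefficients of the odd function $\sin z$ sum to less than $1.1$, and those of the even function $\frac12\sin^2z$ sum to less than $0.3$. So this is an additive system of size $M=m$, and $\mathbb Ea_ja_j^T=\mathbb I_m$.

Let $N\ge m\log^2m$ and put $\xi_i:=\sum_{i_j=i}\sigma_j$. By the Chernoff and Chebyshev inequalities, with probability tending to one as $m\to\infty$,

$$1\le N_i\le2N/m\ \text{ for all }i,\qquad\sum_{i\ge2}\xi_i^2/N_i\ge m/2.$$

At a solution, equations $2,\dots,m$ and the Cauchy-Schwarz inequality give $\sum_j\sin^2z_j\ge m/2$. The first equation gives $\sum_j\sin^2z_j\le4\sqrt m\,N_1\le8N/\sqrt m$. So no solution exists if $N<m^{3/2}/16$, and the exponent $3/2$ in Theorem 3.1 is sharp.
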